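\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}
\newcommand{\given}{\,|\,}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pmin}{p_{\min}}

\title{On the Price of Within-Group Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A screening classifier is within-group monotone if, inside each demographic group, candidates with higher scores are at least as likely to be qualified.
Okati, Tsirtsis and Gomez Rodriguez enforce this property by merging the bins of a calibrated classifier, and they observe that doing so costs little on census data.
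We ask what any method can guarantee.
We consider classifiers that already pass a basic test: at every threshold and in every group, the shortlisted candidates are on average at least as qualified as the rejected ones.
For $d$ groups of equal size, we construct such a classifier for which every within-group monotone classifier on the same features, randomized or not, finds about $2^{d-1}$ times fewer qualified candidates at some shortlist size.
We then show that exponential growth is the right order.
A polynomial-time randomized post-processing attains exact within-group monotonicity and keeps a $2^{-O(d)}$ fraction of the gain over a lottery, in every group and at every shortlist size, whatever the number of bins.
Merging offers no such guarantee, even for two groups and three bins.
\end{abstract}

\section{Introduction}
A screening classifier is typically built once and then used with many thresholds, since the number of candidates that can be interviewed changes from one selection process to the next.
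If the classifier is calibrated, a threshold rule makes the best use of its scores for every target number of qualified candidates~\cite{wang}.
However, Okati, Tsirtsis and Gomez Rodriguez~\cite{okati} pointed out that calibrated scores can order the members of a demographic group incorrectly.
They proposed \emph{within-group monotonicity} to exclude this, and gave a dynamic program that finds the finest merging of adjacent bins with this property.
In their experiments, the shortlists of the merged classifier were almost as good as the original ones.

It is natural to ask whether this observation can be turned into a guarantee, perhaps by using a more powerful method than merging.
Some assumption is needed: if a classifier with two scores orders one group backwards, it can only be repaired by making it constant.
We therefore consider \emph{reversal-free} classifiers, for which no threshold leaves the shortlisted members of a group less qualified, on average, than the rejected ones.
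In geometric terms, the ROC curve of each group lies on or above the diagonal, and the task is to make all these curves concave with one transformation that does not see group membership.
A single curve can be made concave at no cost~\cite{provost,fawcett}.
We show that, for $d$ curves, the worst-case cost is exponential in $d$.

\xhdr{Our contributions.}
We define the price of within-group monotonicity as the smallest factor by which the gain over a lottery must shrink, in the worst group and at the worst shortlist size.
For reversal-free classifiers, we prove the following:
\begin{enumerate}
\item[I.] Merging bins, contiguously or not, can lose an unbounded factor, even with two groups and three bins.
\item[II.] With $d$ groups of equal size, every post-processing can be forced to lose a factor arbitrarily close to $2^{d-1}$.
This holds even if the original classifier is Bayes optimal, the base rates are equal, and group membership is independent of the features.
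\item[III.] If each group makes up at least a fraction $p$ of the population, splitting bins at random loses a factor of at most $2^{O(d)}/p$.
The proof rests on an inequality for paths in the nonnegative orthant.
\item[IV.] The dependence on $p$ is nearly optimal as well: the worst-case price is $2^{\Theta(d)}\,p^{-1+O(1/d)}$.
\end{enumerate}

\xhdr{Related work.}
The closest work is that of Okati et al.~\cite{okati}, whose model and notation we adopt.
It builds on the analysis of calibrated screening by Wang et al.~\cite{wang}, and a similar monotonicity requirement had appeared in fair ranking~\cite{zehlike}.
The guarantees in~\cite{okati} compare one merging of bins with other mergings, by their number of cells.
We are not aware of earlier bounds, in terms of the number of groups, on what within-group monotonicity costs relative to the original classifier.

Our post-processings are garblings in the sense of Blackwell~\cite{blackwell}.
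Randomized post-processing is a standard way to impose fairness \emph{across} groups~\cite{hardt,reich,benger}.
In those works each group receives its own transformation, which would make our problem trivial.
For one group, the ROC convex hull~\cite{provost} coincides with the outcome of isotonic regression~\cite{fawcett}.
Berta et al.~\cite{berta} extend this connection to several classes, whereas we consider two classes and several groups.

On the technical side, our path inequality is related to nested convex body chasing.
Like the argument of Bansal et al.~\cite{bansal}, its proof uses induction on the dimension, with phases in which a set shrinks by a constant factor.
Chasing asks for small total movement in one norm, which can be achieved with a polynomial dependence on the dimension~\cite{argue,bubeck}.
We need movement that never decreases any coordinate, and this makes an exponential dependence unavoidable.

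\section{Gains, Reversals and the Price of Monotonicity}
A candidate has features $X$, a group $Z\in\Zcal=\{1,\ldots,d\}$ and a label $Y\in\{0,1\}$, where $Y=1$ means qualified.
Let $f$ be a calibrated classifier with scores $a_1<\cdots<a_n$, where $n\ge2$.
Bin $i$ consists of the candidates with $f(X)=a_i$.
As in~\cite{okati}, we assume that we know
\[
\rho_i=\Pr(f(X)=a_i)>0,\quad \rho_{z\given i}=\Pr(Z=z\given f(X)=a_i),\quad a_{i,z}=\Pr(Y=1\given f(X)=a_i,Z=z).
\]
Let $p_z=\Pr(Z=z)>0$, $\pmin=\min_z p_z$ and $\mu_z=\Pr(Y=1\given Z=z)$.
We give the whole population the index $0$, so that $\Zcal_0=\Zcal\cup\{0\}$, $p_0=\rho_{0\given i}=1$, $a_{i,0}=a_i$ and $\mu_0=\Pr(Y=1)$.
Inequalities between vectors are coordinatewise.

A \emph{portion} is a vector $\varphi\in\RR_+^n$, which specifies how much of each bin is taken.
Its \emph{mass} and \emph{surplus} in $z\in\Zcal_0$ are
\[
w_z(\varphi)=\sum_i\rho_i\rho_{z\given i}\,\varphi_i
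\qquad\text{and}\qquad
e_z(\varphi)=\sum_i\rho_i\rho_{z\given i}\,(a_{i,z}-\mu_z)\,\varphi_i .
\]
We write $e=(e_z)_{z\in\Zcal_0}$.
Note that $w_0=\sum_{z\in\Zcal}w_z$, and that the all-ones portion satisfies $w_z(\one)=p_z$ and $e(\one)=0$.

A \emph{post-processing} $g$ of $f$ is a finite family of nonzero portions, called cells, that sum to $\one$.
A candidate in bin $i$ is sent to cell $\psi$ with probability $\psi_i$, using independent randomness, and receives the calibrated score $\mu_0+e_0(\psi)/w_0(\psi)$.
Cells with equal scores are pooled.
The classifiers $f_\Bcal$ of~\cite{okati}, obtained from partitions $\Bcal$ of the bins, are the post-processings whose cells lie in $\{0,1\}^n$.

\begin{definition}[\cite{okati}]
A post-processing is \emph{within-group monotone} if, for each $z\in\Zcal$, the qualification rate $\mu_z+e_z(\psi)/w_z(\psi)$ is a nondecreasing function of the score, over the cells $\psi$ with $w_z(\psi)>0$.
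\end{definition}

For $t\in[0,1]$, let $\varphi^g_t$ be the portion selected by the threshold rule on $g$ that shortlists a fraction $t$ of the population, with ties broken at random.
We define its \emph{gain} in $z\in\Zcal_0$ and its \emph{yield} as
\[
G^g_z(t)=e_z(\varphi^g_t)
\qquad\text{and}\qquad
Q^g(t)=\mu_0t+G^g_0(t).
\]
The yield is the probability that a candidate is both shortlisted and qualified.
The gain compares the shortlisted members of $z$ with equally many members of $z$ drawn by lottery.
It equals $p_z\mu_z(1-\mu_z)$ times the difference between the true and false positive rates in $z$.

\begin{definition}
The classifier $f$ is \emph{reversal-free} if $G^f_z(t)\ge0$ for all $z\in\Zcal$ and $t\in[0,1]$.
Its \emph{price} $\kappa(f)$ is the infimum of all $\kappa\ge1$ for which some within-group monotone post-processing $g$ satisfies
\[
G^g_z(t)\ge G^f_z(t)/\kappa\qquad\text{for all } z\in\Zcal_0 \text{ and } t\in[0,1].
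\]
\end{definition}

By calibration, $G_0^f(t)>0$ for $0<t<1$.
Every within-group monotone classifier is reversal-free.
To see why we exclude reversals, suppose that $n=2$ and $a_{1,z}>a_{2,z}$ for a group present in both bins.
As the share of bin $2$ in a cell grows, the score of the cell rises and its rate in $z$ falls, so every within-group monotone post-processing is constant.

Our lower bounds concern the \emph{yield ratio}
\[
\theta(g)=\inf_{0<t\le1}Q^g(t)/Q^f(t).
\]
They imply lower bounds on the price, because $G_0^g\ge G_0^f/\kappa$ with $\kappa\ge1$ gives $\theta(g)\ge1/\kappa$.

\section{The Limits of Set Partitioning}
We start with a small example that rules out the two most direct guarantees one might hope for.\footnote{The proofs of all results are in Appendix~\ref{app:proofs}.}

\begin{proposition}\label{prop:three}
For every $\lambda\ge1$, there is a reversal-free calibrated classifier $f$ with three bins and two groups of equal size, with $Z$ independent of $X$, such that:
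\begin{enumerate}
\item[(a)] every within-group monotone $f_\Bcal$, contiguous or not, has $\theta(f_\Bcal)<1/\lambda$;
\item[(b)] every within-group monotone post-processing $g$ has $Q^g(\lambda t)<Q^f(t)$ for some $t\le1/\lambda$.
\end{enumerate}
\end{proposition}

By part (a), no choice of objective or algorithm gives the set partitioning framework a bounded loss.
By part (b), no method can promise to recover \emph{all} of the original yield by enlarging the shortlist by a bounded factor.
It remains possible that, by splitting bins, one can recover a fixed \emph{fraction} of the yield at each shortlist size.
The next two sections determine how large this fraction can be.

\section{An Exponential Lower Bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $0<\eta<1$.
\begin{enumerate}
\item[(a)] There is a reversal-free calibrated classifier with $d$ groups of equal size, with $Z$ independent of $X$, such that every within-group monotone post-processing $g$ satisfies
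\[
\theta(g)\le 2^{1-d}+\eta .
\]
It has $2^{d-1}+1$ bins, and the top bin, which is the lightest, has mass $(\eta/(16d))^{2^d}$.
\item[(b)] For every integer $1\le k<d$ and every $0<p\le1/(4d)$, there is a reversal-free calibrated classifier with $d$ groups and $\pmin\ge p$ such that every within-group monotone post-processing $g$ satisfies
\[
\theta(g)\le 2^{k+1-d}\,(4p)^{1-1/k}+\eta .
\]
\end{enumerate}
In both cases, all groups have the same base rate and $X$ is the index of the bin.
\end{theorem}

Since $X$ is the bin, $f$ is Bayes optimal, and every calibrated classifier with finite range that uses only $X$ is a post-processing of $f$.
Retraining therefore does not help.

The construction doubles the loss with each additional group.
Imagine raising the threshold gradually.
Suppose that $r$ groups force a block of bins to make up a share $\alpha$ of the shortlist at some moment.
Place a second copy of the block above the first, and add a group whose members are unusually qualified only in the first copy.
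The qualification rate of the new group may never drop as the threshold rises, so the first copy must keep its share $\alpha$ from then on.
When the second copy reaches its own share $\alpha$, the two copies together make up $2\alpha$.

\section{A Matching Upper Bound via Randomized Splitting}
Throughout this section, $f$ is reversal-free and
\[
J=\bigl\lceil\log_2\bigl(1/\min\{\rho_1,\rho_n\}\bigr)\bigr\rceil,\qquad t_j=2^{-j}\quad(j=1,\ldots,J).
\]
We build one cell above the base rate and one below it for each scale $t_j$, and one neutral cell.
We first isolate the properties that the contents of these cells need, and then show how to obtain them.

\subsection{Ladders}
To treat the two ends of the ranking together, let $\varphi^+_t=\varphi^f_t$ and $\varphi^-_t=\one-\varphi^f_{1-t}$ be the top and bottom fractions $t$ under $f$.
For a sign $\sigma\in\{+,-\}$, let $e^\sigma=\sigma e$ and $G^\sigma(t)=e^\sigma(\varphi^\sigma_t)$.
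Then $G^+(t)=G^f(t)$ and $G^-(t)=G^f(1-t)$ are nonnegative vectors indexed by $\Zcal_0$.

\begin{definition}
A \emph{$\Gamma$-ladder} of sign $\sigma$ is a sequence of portions $\chi_1,\ldots,\chi_J$ such that:
\begin{enumerate}
\item[(L1)] for every $z\in\Zcal_0$, both $e^\sigma_z(\chi_j)$ and $w_z(\chi_j)$ are nonnegative and nondecreasing in $j$;
\item[(L2)] $w_0(\chi_j)\le1$ for all $j$, and $\sum_jt_j\chi_j\le2\cdot\one$;
\item[(L3)] $\sum_{i\ge j}t_i\,e^\sigma(\chi_i)\ge G^\sigma(t)/\Gamma$ for all $j$ and all $t\le t_j$.
\end{enumerate}
\end{definition}

Qualification rates are ratios of surplus to mass, whereas these conditions are linear.
They suffice because we can dilute each $\chi_j$ with a decreasing amount of the general population, which adds mass but no surplus.

\begin{lemma}\label{lem:assembly}
From a $\Gamma$-ladder of each sign, one can construct a within-group monotone post-processing $g$ with $2J+1$ scores such that $G^g_z(t)\ge\frac{\pmin}{28\,\Gamma}\,G^f_z(t)$ for all $z\in\Zcal_0$ and $t\in[0,1]$.
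\end{lemma}

\subsection{An Inequality for Paths in the Orthant}
There are two obstacles to building a ladder whose $\Gamma$ depends only on $d$.
First, a bin with negative surplus in some group has to be paired with higher bins that offset it, and many bins may compete for the same partners.
Second, each $\chi_j$ must dominate its predecessor in every group, yet it cannot simply contain all of its predecessors, because its mass is bounded.
By linear programming duality, both obstacles reduce to the same inequality.
For a finite set $K\subset\RR^D$ that contains $0$, write
\[
h_K(y)=\max_{x\in K}\ip{x}{y}\ge0\qquad\text{and}\qquad\|y\|_K=\max_{x\in K}|\ip{x}{y}|.
\]

\begin{theorem}\label{thm:path}
Let $K_1\supseteq\cdots\supseteq K_T\ni0$ be finite subsets of $\RR_+^D$, and let $q_1,\ldots,q_T\in\RR^D$ satisfy $q_1+\cdots+q_j\ge0$ for all $j$.
Then, with $\Lambda_D=2584^D$,
\[
\sum_{j=1}^T\|q_j\|_{K_j}\le\Lambda_D\sum_{j=1}^Th_{K_j}(q_j).
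\]
\end{theorem}

The constant does not depend on $T$.
The proof cuts time into epochs, in each of which the sets keep at least half of their width in some direction, and then removes one dimension in each epoch by a projection.
Projections create negative coordinates, and accounting for these one at a time would lose a factor of order $D$ per dimension.
To obtain a single exponential, we retire coordinates in batches: retiring $k$ of them costs a factor $O(2^k)$ and saves a factor $4^k$ in the induction.

\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(a)] If $q_1,\ldots,q_T\in\RR^D$ have nonnegative partial sums, there are $\beta_{ji}\ge0$, for $i\le j$, such that $\sum_{j\ge i}\beta_{ji}\le\Lambda_D$ for all $i$ and $q_j+\sum_{i\le j}\beta_{ji}q_i\ge0$ for all $j$.
\item[(b)] If $x_1,\ldots,x_T\in\RR_+^D$, there are $\alpha_{ji}\ge0$, for $i\le j$, such that $\sum_{i\le j}\alpha_{ji}\le\Lambda_D$ for all $j$ and $u_j=x_j+\sum_{i\le j}\alpha_{ji}x_i$ is nondecreasing in $j$.
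\end{enumerate}
\end{lemma}

\subsection{The Worst-Case Price}
The two parts of Lemma~\ref{lem:dual} remove the two obstacles, and their coefficients can be found by linear programming.
This leads to our upper bound.

\begin{theorem}\label{thm:upper}
Every reversal-free calibrated classifier $f$ with $d$ groups satisfies
\[
\kappa(f)\le\frac{28(d+1)}{\pmin}\,\min\bigl\{2^{48d+24},\,J\bigr\}.
\]
For rational inputs, a within-group monotone post-processing that attains this bound can be computed in polynomial time.
\end{theorem}

Let $\kappa^*(d,p)$ be the supremum of $\kappa(f)$ over all reversal-free calibrated classifiers with $d$ groups and $\pmin\ge p$.
Combining Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower}, where we take $k=\lfloor d/2\rfloor$ in part (b), gives the following.

\begin{corollary}
For $d\ge2$, we have $2^{d-1}\le\kappa^*(d,1/d)\le2^{O(d)}$.
Moreover, for $p\le1/(4d)$,
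\[
2^{d/2-3}\,p^{-1+1/\lfloor d/2\rfloor}\;\le\;\kappa^*(d,p)\;\le\;2^{O(d)}\,p^{-1}.
\]
\end{corollary}

\xhdr{Remark.}
The classifier of Theorem~\ref{thm:lower}(a) has bins whose mass is doubly exponentially small in $d$.
The term $J$ in Theorem~\ref{thm:upper} shows that every example with equal groups and exponential price must have such a bin.
For instance, with $n$ bins of equal mass and groups of equal size, the price is $O(d^2\log n)$.
The dependence on $J$ is also close to optimal: for $\eta=2^{1-d}$, Theorem~\ref{thm:lower}(a) gives $J=\Theta(d\,2^d)$ and a price of at least $2^{d-2}=\Omega(J/\log J)$, using $O(\log J)$ groups.

\section{Conclusions}
We have shown that the step from fairness at each single threshold to within-group monotonicity costs a factor $2^{\Theta(d)}$ in the worst case, for $d$ groups of equal size.
Splitting bins achieves this factor, no group-blind method does better, and merging bins does not achieve any factor that depends only on $d$.

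Several questions remain open.
We have not determined the base of the exponential, and the constants in our upper bound are far too large for practical use.
Our post-processing may also rank two candidates in the opposite order to $f$, and it would be useful to know how rarely this needs to happen.
Finally, we have assumed exact knowledge of the bin probabilities, which in practice are estimated from data.

\begin{thebibliography}{99}
\bibitem{wang} L.~Wang, T.~Joachims and M.~Gomez Rodriguez. Improving screening processes via calibrated subset selection. \emph{ICML}, 2022. arXiv:2202.01147.
\bibitem{okati} N.~Okati, S.~Tsirtsis and M.~Gomez Rodriguez. On the within-group fairness of screening classifiers. \emph{ICML}, 2023. arXiv:2302.00025.
\bibitem{provost} F.~Provost and T.~Fawcett. Robust classification for imprecise environments. \emph{Machine Learning}, 42, 2001.
\bibitem{fawcett} T.~Fawcett and A.~Niculescu-Mizil. PAV and the ROC convex hull. \emph{Machine Learning}, 68, 2007.
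\bibitem{zehlike} M.~Zehlike, F.~Bonchi, C.~Castillo, S.~Hajian, M.~Megahed and R.~Baeza-Yates. FA*IR: A fair top-$k$ ranking algorithm. \emph{CIKM}, 2017.
\bibitem{blackwell} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24, 1953.
\bibitem{hardt} M.~Hardt, E.~Price and N.~Srebro. Equality of opportunity in supervised learning. \emph{NeurIPS}, 2016.
\bibitem{reich} C.~Lazar Reich and S.~Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? arXiv:2002.07676, 2020.
\bibitem{benger} E.~Benger and K.~Ligett. Fair decisions from calibrated scores: Achieving optimal classification while satisfying sufficiency. arXiv:2602.07285, 2026.
\bibitem{berta} E.~Berta, F.~Bach and M.~Jordan. Classifier calibration with ROC-regularized isotonic regression. arXiv:2311.12436, 2023.
\bibitem{bansal} N.~Bansal, M.~B\"ohm, M.~Eli\'a\v{s}, G.~Koumoutsos and S.~W.~Umboh. Nested convex bodies are chaseable. arXiv:1707.05527, 2017.
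\bibitem{argue} C.~J.~Argue, S.~Bubeck, M.~B.~Cohen, A.~Gupta and Y.~T.~Lee. A nearly-linear bound for chasing nested convex bodies. arXiv:1806.08865, 2018.
\bibitem{bubeck} S.~Bubeck, B.~Klartag, Y.~T.~Lee, Y.~Li and M.~Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999, 2018.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:three}}
Let $\varepsilon>0$ be sufficiently small in terms of $\lambda$.
Each group makes up half of each bin, and
\[
\begin{array}{c|cccc}
i&\rho_i&a_{i,1}&a_{i,2}&a_i\\\hline
3&\varepsilon^4&1&\varepsilon+\varepsilon^3&(1+\varepsilon+\varepsilon^3)/2\\
2&\varepsilon^2&\varepsilon&0&\varepsilon/2\\
1&1-\varepsilon^2-\varepsilon^4&0&\varepsilon^3&\varepsilon^3/2
\end{array}
\]
Then $\mu_2=\varepsilon^3$ and $e_2(\varphi)=\varepsilon^5(\varphi_3-\varphi_2)/2$.
Every threshold rule on $f$ has $\varphi_3\ge\varphi_2$, and the rates of group $1$ are increasing, so $f$ is reversal-free.
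Moreover, $Q^f(\varepsilon^4)=\varepsilon^4a_3\ge\varepsilon^4/2$ and $Q^f(\varepsilon^2)\ge\varepsilon^3/2$.

(a) If bin $3$ is merged with another bin, all scores are $O(\varepsilon)$, and the yield at $t=\varepsilon^4$ is $O(\varepsilon^5)$.
Otherwise, bins $1$ and $2$ must be merged, because $a_{1,2}>a_{2,2}$.
Their cell has score $O(\varepsilon^3)$, and the yield at $t=\varepsilon^2$ is $O(\varepsilon^4)$.
In both cases, $\theta(f_\Bcal)=O(\varepsilon)$.

(b) Suppose that $Q^g(\lambda\varepsilon^4)\ge Q^f(\varepsilon^4)$, and let $\varphi$ and $\varphi'$ be the shortlists of $g$ of sizes $\lambda\varepsilon^4$ and $\lambda\varepsilon^2$.
From $\varepsilon^4a_3\le\varepsilon^4a_3\varphi_3+\lambda\varepsilon^5/2$ we get $\varphi_3\ge1-\lambda\varepsilon$, and the size of $\varphi$ gives $\varphi_2\le\lambda\varepsilon^2$.
Since $g$ is within-group monotone and group $2$ makes up half of every cell, $G^g_2$ is concave.
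It vanishes at $t=1$, so
\[
\varphi'_3-\varphi'_2\ge(1-\lambda\varepsilon^2)(\varphi_3-\varphi_2)\ge1-3\lambda\varepsilon .
\]
Hence $\varphi'_2\le3\lambda\varepsilon$, and $Q^g(\lambda\varepsilon^2)\le\varepsilon^4+3\lambda\varepsilon^4/2+\lambda\varepsilon^5/2\le3\lambda\varepsilon^4<Q^f(\varepsilon^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We use one construction for both parts.
In part (a), set $m=d$ and $k=1$; in part (b), set $m=d-k$.
Let $N=k\,2^{m-1}$ and $0<\varepsilon\le1/(4d)$.

\xhdr{The construction.}
In this proof, we label the bins $\bot,0,1,\ldots,N-1$, from the lowest score to the highest.
Let $\rho_j=\varepsilon^{2j+2}$ for $j\ge0$, and let $\rho_\bot\ge1/2$ be the remaining mass.
For $0\le r<m$, an \emph{$r$-block} is a set of bins of the form $\{s2^r,\ldots,(s+1)2^r-1\}$ with $s$ an integer.
Let $C_1,\ldots,C_k$ be the $(m-1)$-blocks, in increasing order.
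We set $a_{j,z}=\mu+x_{j,z}$, where $\mu=\varepsilon^{N+1}$.

There are $m$ \emph{counter groups} $z_0,\ldots,z_{m-1}$.
In every bin, each of them has share $1/d$ in part (a) and share $1/(2m)$ in part (b).
For $j\ge0$ and $1\le r<m$, let
\[
x_{j,z_0}=\varepsilon^{N-j},\qquad
x_{j,z_r}=\begin{cases}\varepsilon^{N-\lfloor j/2^r\rfloor}&\text{if $j$ is in the lower half of its $r$-block,}\\0&\text{otherwise.}\end{cases}
\]
In part (b), there are $k$ further groups $v_1,\ldots,v_k$.
In the bins of $C_h$, group $v_h$ has share $\gamma=1/2-(k-1)p\ge1/4$ and every other $v_{h'}$ has share $p$.
Bin $\bot$ has the same shares as $C_1$.
For $j\ge0$, let $x_{j,v_h}=\varepsilon^N$ if $h\ge2$ and $j\in C_{h-1}$, and $x_{j,v_h}=0$ otherwise.
All shares are at least $p$, so $\pmin\ge p$.

Finally, let $x_{\bot,z}=-\sum_{j\ge0}\rho_jx_{j,z}/\rho_\bot$.
Whenever $x_{j,z}>0$ we have $\rho_{z\given j}=\rho_{z\given\bot}$, so every group has base rate $\mu$.
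Since $0\le x_{j,z}\le\varepsilon^{N-j}$ for $j\ge0$, we have $0\le-x_{\bot,z}\le4\varepsilon^{N+2}\le\mu$, so all the $a_{j,z}$ lie in $[0,1]$.
The score of bin $j$ is $\mu+\bar x_j$, where $\bar x_j=\sum_z\rho_{z\given j}x_{j,z}$ satisfies
\[
\bar x_\bot<0\qquad\text{and}\qquad\varepsilon^{N-j}/(2d)\le\bar x_j\le\varepsilon^{N-j}\quad(j\ge0).
\]
Thus the scores are strictly increasing.
Each $G^f_z$ is nondecreasing until the shortlist reaches bin $\bot$, and then returns linearly to $0$.
Hence $f$ is reversal-free.

\xhdr{The shortlists of a monotone post-processing.}
Let $g$ be within-group monotone and let $\theta=\theta(g)\in[0,1]$.
For $j\ge0$, let $\alpha_j$ be the distribution of the bin of a random candidate in the shortlist of $g$ of size $\rho_j$.
Then
\begin{equation}\label{eq:tail}
\alpha_j(i)\le\rho_i/\rho_j=\varepsilon^{2(i-j)}\qquad\text{for }i>j.
\end{equation}
The qualification rate of group $z$ in this shortlist is $\mu+u_{j,z}$, where
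\[
u_{j,z}=\frac{\sum_i\alpha_j(i)\,\rho_{z\given i}\,x_{i,z}}{\sum_i\alpha_j(i)\,\rho_{z\given i}}.
\]
As $j$ increases, the shortlist loses its lowest-scoring candidates.
By within-group monotonicity, $u_{j,z}$ is therefore nondecreasing in $j$.

Let $\delta=8d\varepsilon$.
We claim that
\begin{equation}\label{eq:doubling}
\text{every $r$-block $B$ contains a bin $j$ with }\quad\alpha_j(B)\ge2^r(\theta-2\delta)+\delta .
\end{equation}
For $r=0$, note that the shortlist of $f$ of size $\rho_j$ uses only bins $i\ge j$.
Hence
\[
\theta\,\bar x_j\le\frac{\theta\,Q^f(\rho_j)}{\rho_j}\le\frac{Q^g(\rho_j)}{\rho_j}=\mu+\sum_i\alpha_j(i)\bar x_i\le\alpha_j(j)\,\bar x_j+4\varepsilon^{N-j+1}.
\]
In the last step, $\mu$ and the bins below $j$ each contribute at most $\varepsilon^{N-j+1}$, and the bins above $j$ contribute at most $2\varepsilon^{N-j+1}$ by~\eqref{eq:tail}.
Dividing by $\bar x_j$ gives $\alpha_j(j)\ge\theta-\delta$.

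For $r\ge1$, let $B=\{s2^r,\ldots,(s+1)2^r-1\}$ have lower half $B'$ and upper half $B''$.
Group $z_r$ has the same share in all bins, so $u_{j,z_r}=\sum_i\alpha_j(i)x_{i,z_r}$.
For $j\in B$, the block $B$ contributes $\varepsilon^{N-s}\alpha_j(B')$ to this sum.
Bin $\bot$ and the union of the lower $r$-blocks each contribute at most $\varepsilon^{N-s+1}$ in absolute value.
A bin $i$ in a higher $r$-block satisfies $\lfloor i/2^r\rfloor-s\le i-j$, so these bins contribute at most $2\varepsilon^{N-s+1}$ by~\eqref{eq:tail}.
Therefore
\[
\bigl|u_{j,z_r}/\varepsilon^{N-s}-\alpha_j(B')\bigr|\le4\varepsilon\qquad\text{for all }j\in B.
\]
Let $j'\in B'$ and $j''\in B''$ be the bins given by the induction hypothesis.
Since $u_{j'',z_r}\ge u_{j',z_r}$, we have $\alpha_{j''}(B')\ge\alpha_{j'}(B')-\delta$.
It follows that
\[
\alpha_{j''}(B)\ge\alpha_{j'}(B')+\alpha_{j''}(B'')-\delta\ge2^r(\theta-2\delta)+\delta,
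\]
which proves~\eqref{eq:doubling}.

\xhdr{Part (a).}
For $r=d-1$, \eqref{eq:doubling} gives $\theta\le2^{1-d}+16d\varepsilon$.
We take $\varepsilon=\eta/(16d)$.

\xhdr{Part (b).}
Fix $d$, $k$ and $p$, and let $\varepsilon\to0$.
All $o(1)$ terms below are uniform in $g$.
Let $A=2^{m-1}\theta$.
By~\eqref{eq:doubling}, there are $j_h\in C_h$ with $\alpha_{j_h}(C_h)\ge A-o(1)$.
For $h\ge2$ and every $j$,
\[
\frac{u_{j,v_h}}{\varepsilon^N}=\frac{p\,\alpha_j(C_{h-1})-o(1)}{p\,(1-\alpha_j(C_h))+\gamma\,\alpha_j(C_h)},
\]
where the error term comes from bin $\bot$.
At $j=j_{h-1}$ we have $\alpha_j(C_h)=o(1)$ by~\eqref{eq:tail}, so the ratio is at least $A-o(1)$.
By monotonicity, the same lower bound holds at $j=j_k$, where the denominator lies between $\alpha_{j_k}(C_h)/4$ and $1$.
Thus
\[
\alpha_{j_k}(C_{h-1})\ge\frac{A}{4p}\,\alpha_{j_k}(C_h)-o(1)\qquad(h=2,\ldots,k).
\]
Starting from $\alpha_{j_k}(C_k)\ge A-o(1)$, we obtain $1\ge\alpha_{j_k}(C_1)\ge A^k/(4p)^{k-1}-o(1)$.
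Hence $\theta\le2^{1-m}(4p)^{1-1/k}+o(1)$, and it suffices to take $\varepsilon$ small enough. \qed

\subsection{Proof of Lemma~\ref{lem:assembly}}
Let $(\chi^\sigma_j)$ be the ladder of sign $\sigma$, and let $\tau=\sum_jt_j\in[1/2,1)$.
Define
\[
A^\sigma=\sum_jt_j\chi^\sigma_j,\qquad
R^\sigma=\frac{2\cdot\one-A^{-\sigma}}{\tau},\qquad
\lambda^\sigma_j=\frac{1+1/j-w_0(\chi^\sigma_j)}{\pmin},
\]
and the cells
\[
\psi^\sigma_j=\frac{\pmin\,t_j}{28}\bigl(\chi^\sigma_j+R^\sigma+\lambda^\sigma_j\one\bigr).
\]

\xhdr{The cells form a post-processing.}
By (L2), we have $0\le R^\sigma\le4\cdot\one$ and $0<\lambda^\sigma_j\le2/\pmin$.
Hence $\psi^\sigma_j$ has positive entries and $w_0(\psi^\sigma_j)\le t_j/4$.
When we add up all $2J$ cells, the terms $A^+$ and $A^-$ cancel, so the sum is $c\one$ for some $c$.
This $c$ is their total mass, so $c\le1/2$.
The neutral cell $\psi_0=(1-c)\one$ completes the post-processing $g$.

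\xhdr{Monotonicity.}
We have $e^\sigma(R^\sigma)=e^{-\sigma}(A^{-\sigma})/\tau\ge0$.
By (L3) with $j=1$, its coordinate $0$ is at least $G_0^f(1/2)/\Gamma>0$.
The qualification rate of $z\in\Zcal_0$ is $\mu_z$ in $\psi_0$, and in $\psi^\sigma_j$ it is
\[
\mu_z+\sigma\,\frac{e^\sigma_z(\chi^\sigma_j)+e^\sigma_z(R^\sigma)}{w_z(\chi^\sigma_j)+w_z(R^\sigma)+\lambda^\sigma_jp_z}.
\]
By (L1), the numerator is nonnegative and nondecreasing in $j$, and it is positive for $z=0$.
The denominator is strictly decreasing in $j$.
Indeed, if $w_0(\chi^\sigma_j)$ increases by $\Delta\ge0$ from $j$ to $j+1$, then $w_z(\chi^\sigma_j)$ increases by at most $\Delta$, by (L1), while $\lambda^\sigma_jp_z$ decreases by more than $\Delta$.
Thus, along the sequence
\[
\psi^-_J,\ldots,\psi^-_1,\ \psi_0,\ \psi^+_1,\ldots,\psi^+_J,
\]
the scores are strictly increasing and the rate of each group is nondecreasing.

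\xhdr{Gains.}
Let $t\le1/2$.
Let $\varphi$ be the top fraction $t$ under $g$ if $\sigma=+$, and the bottom fraction $t$ if $\sigma=-$.
Then $e^\sigma(\varphi)$ equals $G^g(t)$ or $G^g(1-t)$, respectively, so it suffices to show that $e^\sigma(\varphi)\ge\frac{\pmin}{28\Gamma}G^\sigma(t)$.
The cells of sign $-\sigma$ have total mass at most $1/4$, so $\varphi$ does not reach them.
All other cells have $e^\sigma\ge0$.

If $t_j/2\le t\le t_j$ for some $j$, then $\varphi$ contains $\psi^\sigma_j,\ldots,\psi^\sigma_J$, whose total mass is less than $t_j/2$.
By (L3),
\[
e^\sigma(\varphi)\ge\frac{\pmin}{28}\sum_{i\ge j}t_i\,e^\sigma(\chi^\sigma_i)\ge\frac{\pmin}{28\,\Gamma}\,G^\sigma(t).
\]
Otherwise $t\le t_J$, and $\varphi$ contains at least a fraction $t/t_J$ of $\psi^\sigma_J$.
By (L3), $e^\sigma(\varphi)\ge\frac{\pmin}{28\Gamma}\cdot\frac{t}{t_J}G^\sigma(t_J)$.
Since $t_J\le\min\{\rho_1,\rho_n\}$, the function $G^\sigma$ is linear on $[0,t_J]$, and this is the required bound. \qed

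\subsection{Proof of Theorem~\ref{thm:path}}
We prove a more general statement, in which the sets may leave the orthant and the path may start anywhere in it.
A \emph{system} consists of finite sets $K_1\supseteq\cdots\supseteq K_T\ni0$ in $\RR^D$, points $E_0,\ldots,E_T\in\RR_+^D$, and a set $L\subseteq\{1,\ldots,D\}$ of \emph{live} coordinates.
Its \emph{rank} is the dimension of the span of $K_1$.
Let $q_j=E_j-E_{j-1}$ and $b_z=\max_{x\in K_1}(-x_z)\ge0$.
For a vector $y$, let $y^L$ be $y$ with the coordinates outside $L$ set to zero.
Define
\begin{gather*}
W=\sum_j\|q_j\|_{K_j},\qquad H=\sum_jh_{K_j}(q_j),\qquad B=h_{K_1}(E_0),\\
P=\max_{0\le j\le T}\ip{b}{E_j^L},\qquad S=\max_{0\le j\le T}\|E_j-E_j^L\|_{K_1},\qquad\Delta=H+B+P+S.
\end{gather*}
All of these quantities are nonnegative.
Writing $|x|$ for the vector of absolute values, we have
\begin{align}
\ip{x}{E_j}&\ge-(P+S)&&\text{for }x\in K_1,\ 0\le j\le T,\label{eq:f1}\\
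\ip{x}{E_j}&\le B+H&&\text{for }x\in K_i,\ 0\le j\le i,\label{eq:f2}\\
\ip{|x|}{E_j^L}&\le2\Delta&&\text{for }x\in K_i,\ 0\le j\le i.\label{eq:f3}
\end{align}
Here,~\eqref{eq:f1} follows by splitting $E_j$ into $E_j^L$ and $E_j-E_j^L$.
For~\eqref{eq:f2}, write $E_j=E_0+q_1+\cdots+q_j$ and use that $x\in K_l$ for all $l\le i$.
For~\eqref{eq:f3}, use $|x|\le x+2b$ and~\eqref{eq:f2}, which give the bound $(B+H+S)+2P$.

Call a system \emph{steady} if $\|y\|_{K_T}>\frac12\|y\|_{K_1}$ for some $y\in\RR^D$.
We show by induction on $r$ that every system of rank at most $r$ satisfies
\begin{equation}\label{eq:induction}
W\le646^r\,4^{|L|}\,\Delta .
\end{equation}
If $r=0$, then $W=0$.
For $r\ge1$, split the system using Lemma~\ref{lem:split} below.
A part $c$ of rank zero has $W_c=0$.
For a steady part, Lemma~\ref{lem:project} and the induction hypothesis give
\[
W_c\le646^{r-1}4^{|L_c|}\cdot13\Delta_c+4\Delta_c\le17\cdot646^{r-1}\,4^{|L_c|}\Delta_c .
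\]
Summing over the parts proves~\eqref{eq:induction}, since $17\cdot38=646$.

To deduce the theorem, let $E_j=q_1+\cdots+q_j$ with $E_0=0$, and let all coordinates be live.
Then $b=0$ and $B=P=S=0$, so~\eqref{eq:induction} with $r=D$ reads $W\le2584^DH$. \qed

\begin{lemma}\label{lem:project}
For every steady system, there is a system of smaller rank with the same live set whose parameters satisfy $W\le W'+4\Delta$ and $\Delta'\le13\Delta$.
\end{lemma}
\begin{proof}
Take $y$ as in the definition of a steady system, and $\ell\in K_T$ with $|\ip{\ell}{y}|=\|y\|_{K_T}>0$.
Let $\gamma(x)=\ip{x}{y}/\ip{\ell}{y}$, so that $|\gamma(x)|\le2$ on $K_1$.
Replace each $K_j$ by its image under the linear map $x\mapsto x-\gamma(x)\ell$, and keep the points and the live set.
The map sends $\ell\ne0$ to $0$, so the rank drops.

Let $V=\sum_j|\ip{\ell}{q_j}|$.
Since $\ell$ belongs to every $K_j$, we get from~\eqref{eq:f1} that
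\[
V=2\sum_j\max\{0,\ip{\ell}{q_j}\}+\ip{\ell}{E_0}-\ip{\ell}{E_T}\le2H+B+P+S\le2\Delta .
\]
Hence $W\le W'+2V\le W'+4\Delta$ and $H'\le H+2V\le H+4\Delta$.
Next, $B'\le B+2|\ip{\ell}{E_0}|\le B+2\Delta$ and $S'\le3S\le S+2\Delta$.
Finally, $b'\le b+2|\ell|$, so~\eqref{eq:f3} with $i=T$ gives $P'\le P+4\Delta$.
Adding these bounds gives $\Delta'\le13\Delta$.
\end{proof}

\begin{lemma}\label{lem:split}
For every system, there are finitely many systems, indexed by $c$, of no larger rank, each steady or of rank zero, such that
\[
W=\sum_cW_c\qquad\text{and}\qquad\sum_c4^{|L_c|}\Delta_c\le38\cdot4^{|L|}\Delta .
\]
\end{lemma}
\begin{proof}
\emph{Epochs.}
Let $s_1=1$.
Given $s_c\le T$, let $s_{c+1}$ be the first $j>s_c$ such that $\|y\|_{K_j}\le\frac12\|y\|_{K_{s_c}}$ for all $y$, or $T+1$ if there is none.
Epoch $c$ is the system with sets $K_{s_c},\ldots,K_{s_{c+1}-1}$, points $E_{s_c-1},\ldots,E_{s_{c+1}-1}$, and a live set $L_c$ chosen below.
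Clearly $W=\sum_cW_c$.
An epoch with at least two sets is steady, by the minimality of $s_{c+1}$.
An epoch with one set is steady unless that set is $\{0\}$.

\emph{Live sets.}
Let $L^+=\{z\in L:b_z>0\}$.
For $z\in L^+$, let
\[
\nu_{c,z}=\max_{x\in K_{s_c}}|x_z|/b_z,\qquad\text{so that}\qquad\nu_{c+1,z}\le\nu_{c,z}/2 .
\]
Let $k_c$ be the largest $k\ge0$ such that at least $k$ coordinates $z\in L^+$ have $\nu_{c,z}\le2^k$.
Let $R_c=\{z\in L^+:\nu_{c,z}\le2^{k_c}\}$ and $L_c=L\setminus R_c$.
By the maximality of $k_c$, the $l$-th smallest of the values $\nu_{c,z}$ exceeds $2^l$ for every $l$ with $k_c<l\le|L^+|$.
Therefore
\begin{equation}\label{eq:live}
|R_c|=k_c\qquad\text{and}\qquad\sum_{z\in L^+\setminus R_c}1/\nu_{c,z}\le1 .
\end{equation}
Both $k_c$ and $R_c$ are nondecreasing in $c$.
So the epochs with a given value $k_c=k$, if there are any, form an interval $c_0\le c\le c_1$ and share the same set $R_c=R$.
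We will show that
\begin{equation}\label{eq:stage}
\sum_{c=c_0}^{c_1}\Delta_c\le19\cdot2^k\Delta .
\end{equation}
This proves the lemma, because $|L_c|=|L|-k$ for these epochs and $\sum_{k\ge0}19\cdot2^k4^{-k}=38$.
From now on, sums over $c$ range from $c_0$ to $c_1$.
Note that $\sum_cH_c\le H$.

\emph{The terms $S_c$.}
For $z\in R$, we have $\nu_{c,z}\le2^{k-(c-c_0)}$.
Hence, for every $j$,
\[
\|E_j-E_j^{L_c}\|_{K_{s_c}}\le\|E_j-E_j^L\|_{K_{s_c}}+\sum_{z\in R}\nu_{c,z}\,b_zE_{j,z}\le2^{-(c-c_0)}(S+2^kP).
\]
It follows that $\sum_cS_c\le2^{k+1}\Delta$.

\emph{The terms $P_c$.}
Since $K_{s_c}\subseteq K_1$, the quantity $P_c$ is at most the maximum of $\sum_{z\in L^+\setminus R}b_zE_{j,z}$ over the points $E_j$ of epoch $c$.
In particular, $P_{c_1}\le P$.
For $c<c_1$, these points have $j\le s_{c+1}\le T$, so~\eqref{eq:f3} gives $\nu_{c+1,z}\,b_zE_{j,z}\le2\Delta$ for every $z\in L^+$.
Using $\nu_{c+1,z}\ge2^{c_1-c-1}\nu_{c_1,z}$ and~\eqref{eq:live} for epoch $c_1$, we obtain $P_c\le2\Delta\cdot2^{-(c_1-c-1)}$.
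It follows that $\sum_cP_c\le5\Delta$.

\emph{The terms $B_c$.}
By~\eqref{eq:f2}, $B_{c_0}\le B+H$.
For $c<c_1$, the first point of epoch $c+1$ is the first point of epoch $c$ plus the steps of epoch $c$.
Therefore
\[
B_{c+1}\le h_{K_{s_{c+1}}}(E_{s_c-1})+H_c\le\tfrac12\|E_{s_c-1}\|_{K_{s_c}}+H_c\le\tfrac12(B_c+P_c+S_c)+H_c,
\]
where the last step applies~\eqref{eq:f1} to epoch $c$.
Summing and rearranging gives
\[
\sum_cB_c\le2B+4H+\sum_c(P_c+S_c).
\]

Altogether, $\sum_c\Delta_c\le2B+5H+2(5+2^{k+1})\Delta\le(15+4\cdot2^k)\Delta$, which implies~\eqref{eq:stage}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dual}}
In each part, the admissible coefficients form a nonempty compact polytope, and we need its image under an affine map to meet the nonnegative orthant.
If it does not, the separation theorem gives a nonnegative vector whose inner product with every point of the image is negative.
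We show that this is impossible.

(a) Let $y_1,\ldots,y_T\in\RR_+^D$ and $K_i=\{0,y_i,\ldots,y_T\}$.
Maximizing over the coefficients $\beta_{ji}$ separately for each $i$, we get
\[
\max_\beta\sum_j\Bigl\langle y_j,\;q_j+\sum_{i\le j}\beta_{ji}q_i\Bigr\rangle
=\sum_i\bigl(\ip{y_i}{q_i}+\Lambda_Dh_{K_i}(q_i)\bigr).
\]
Since $\ip{y_i}{q_i}\ge-\|q_i\|_{K_i}$, this is nonnegative by Theorem~\ref{thm:path}.

(b) Let $y_1,\ldots,y_{T-1}\in\RR_+^D$ and $y_0=y_T=0$.
Put $q_j=y_{j-1}-y_j$ and $K_j=\{0,x_1,\ldots,x_j\}$.
Then
\[
\max_\alpha\sum_{j<T}\ip{y_j}{u_{j+1}-u_j}=\max_\alpha\sum_{j\le T}\ip{q_j}{u_j}=\sum_{j\le T}\bigl(\ip{x_j}{q_j}+\Lambda_Dh_{K_j}(q_j)\bigr).
\]
In the reverse order $j=T,\ldots,1$, the sets $K_j$ decrease, and the partial sums $q_T+\cdots+q_j=y_{j-1}$ are nonnegative.
So this expression is also nonnegative by Theorem~\ref{thm:path}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
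Let $C=2^{12(2d+1)}\ge1+\Lambda_{2d+1}$.
By Lemma~\ref{lem:assembly}, it suffices to construct, for each sign, a ladder with $\Gamma=(d+1)J$ and a ladder with $\Gamma=(d+1)C^2$.
We fix the sign $\sigma$ and write $\varphi_t$, $e$ and $G$ for $\varphi^\sigma_t$, $e^\sigma$ and $G^\sigma$.
The map $t\mapsto\varphi_t$ is piecewise linear and nondecreasing, with $\varphi_0=0$, $\varphi_t\le\one$, $w_0(\varphi_t)=t$ and $e(\varphi_t)=G(t)\ge0$.

\xhdr{A ladder with $\Gamma=(d+1)J$.}
Let $s_{j,z}$ maximize $G_z$ on $[0,t_j]$, and set
\[
\xi_j=\frac1{(d+1)J}\sum_{z\in\Zcal_0}\varphi_{s_{j,z}},\qquad\chi_j=\sum_{i\le j}\xi_i/t_i .
\]
Property (L1) holds because $\xi_i\ge0$ and $e(\xi_i)\ge0$.
Property (L2) holds because $w_0(\xi_i)\le t_i/J$ and, as $\sum_{j\ge i}t_j\le2t_i$, we have $\sum_jt_j\chi_j\le2\sum_i\xi_i\le2\cdot\one$.
Property (L3) holds because $t_je_z(\chi_j)\ge e_z(\xi_j)\ge G_z(s_{j,z})/((d+1)J)$.

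\xhdr{A ladder with $\Gamma=(d+1)C^2$.}
We first find portions $\xi_1,\ldots,\xi_J$ such that, for all $j$ and all $t\le t_j$,
\begin{equation}\label{eq:pieces}
e(\xi_j)\ge0,\qquad\sum_{i\ge j}\xi_i\le\varphi_{t_j},\qquad\sum_{i\ge j}e(\xi_i)\ge\frac{G(t)}{(d+1)C}.
\end{equation}
Let $\mathcal T$ consist of $0,t_1,\ldots,t_J$ and the breakpoints of $t\mapsto\varphi_t$ in $[0,1/2]$.
Fix $z\in\Zcal_0$, and let $0=s_0<s_1<s_2<\cdots$ be the points of $\mathcal T$ at which $G_z$ is strictly larger than at all earlier points of $\mathcal T$.
For $r\ge1$, let $\delta_r=\varphi_{s_r}-\varphi_{s_{r-1}}\ge0$.
The vectors $e(\delta_r)\in\RR^{d+1}$ have partial sums $G(s_r)\ge0$, and $e_z(\delta_r)>0$ for all $r$.
Apply Lemma~\ref{lem:dual}(a) to these vectors, and define the \emph{piece with date $s_r$} as
\[
\omega_{z,r}=\frac1{(d+1)C}\Bigl(\delta_r+\sum_{i\le r}\beta_{ri}\delta_i\Bigr).
\]
The pieces satisfy
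\[
e(\omega_{z,r})\ge0,\qquad\sum_{i\le r}\omega_{z,i}\le\frac{\varphi_{s_r}}{d+1},\qquad\sum_{i\le r}e_z(\omega_{z,i})\ge\frac{G_z(s_r)}{(d+1)C}.
\]
The first two inequalities come from the lemma, and the third holds because every $e_z(\delta_i)$ is positive.
Let $\xi_j$ be the sum, over all $z\in\Zcal_0$, of the pieces with dates in $(t_{j+1},t_j]$, or in $(0,t_J]$ if $j=J$.
For each $z$, the maximum of $G_z$ on $[0,t_j]$ is attained at the last $s_r\le t_j$.
This gives~\eqref{eq:pieces}.

Next, apply Lemma~\ref{lem:dual}(b) to the vectors
\[
x_j=\frac1{t_j}\bigl(e(\xi_j),\,(w_z(\xi_j))_{z\in\Zcal}\bigr)\in\RR_+^{2d+1},
\qquad\text{and set}\qquad
\chi_j=\frac1C\Bigl(\frac{\xi_j}{t_j}+\sum_{i\le j}\alpha_{ji}\frac{\xi_i}{t_i}\Bigr).
\]
Property (L1) follows from the lemma and from $w_0=\sum_{z\in\Zcal}w_z$.
For (L2), note that $\chi_j$ is a nonnegative combination of the portions $\xi_i/t_i$ with $i\le j$, with coefficients that sum to at most $1$.
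By~\eqref{eq:pieces}, each of these portions has mass at most $1$, so $w_0(\chi_j)\le1$.
Moreover,
\[
\sum_jt_j\chi_j\le\sum_i\frac{\xi_i}{t_i}\sum_{j\ge i}t_j\le2\sum_i\xi_i\le2\cdot\one .
\]
Finally, $t_ie(\chi_i)\ge e(\xi_i)/C$, so (L3) follows from~\eqref{eq:pieces}.

\xhdr{Running time.}
For each sign, the construction solves at most $d+2$ linear feasibility problems, each with $O((n+J)^2)$ variables and $O(d(n+J))$ constraints besides nonnegativity.
The number $J$ is bounded by a polynomial in the length of the input, and the constants $\Lambda_D$ and $C$ have $O(d)$ bits.
All remaining steps, including those of Lemma~\ref{lem:assembly}, are explicit formulas.
Hence the post-processing can be computed in polynomial time. \qed

\end{document}
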